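# The minimax sample size for equality constraints in the form of mathematical expectation

Claude

*Autonomous unpublished manuscript*

**Abstract** Problems with $n$ variables and $m$ equality constraints in the form of mathematical expectation are studied. The constraints are Lipschitz continuous, their sample versions have variance at most $\sigma^2$, and a boundary condition of Brouwer type guarantees feasibility. We determine, up to absolute constants, how many samples are needed to find an $\varepsilon$-feasible point when samples may be reused without limit. Let $\kappa$ be a scaled Lipschitz constant, and suppose that $\kappa$ and $\sigma/\varepsilon$ exceed an absolute constant. The answer is $(\sigma/\varepsilon)^2\log\log\kappa$ for one constraint and $(\sigma/\varepsilon)^2 m\log\kappa$ for $m\ge2$ constraints, whatever $n$ is. For $m\neq2$ the lower bound holds even for smooth constraints that satisfy the linear independence constraint qualification at every point. Under additional smoothness, the same sample size governs approximate Karush-Kuhn-Tucker points, up to an additive term independent of $m$ and $n$.

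**Keywords** stochastic optimization · equality constraints · stochastic root finding · variable sample size · minimax lower bounds

## 1 Introduction

We study the problem

$$\min_x f(x)\quad\text{subject to}\quad h(x):=E[H(x,\xi)]=0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is known and $H(\cdot,\xi):\mathbb R^n\to\mathbb R^m$ with $m\le n$. We identify $\mathbb R^m$ with the span of the first $m$ coordinates and denote its closed unit ball by $B$. All norms are Euclidean or the induced operator norms.

**Assumption 1** *Each $H(\cdot,\xi)$ is continuously differentiable. There are finite constants $\sigma, L$ and a constant $\bar L\in[L,\infty]$ such that, for all $x,x'$,*

$$E\|H(x,\xi)-h(x)\|^2\le\sigma^2,\qquad \|h(x)-h(x')\|\le L\|x-x'\|,$$

$$E\|H(x,\xi)-H(x',\xi)\|^2\le\bar L^2\|x-x'\|^2 .$$

The value $\bar L=\infty$ means that the last condition is not imposed.

**Assumption 2** *There holds $x^Th(x)\ge0$ for every $x\in\mathbb R^m$ with $\|x\|=1$.*

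By Brouwer's theorem, $h$ then has a zero in $B$.

Variable sample size (VSS) methods [3,13] approximate an expectation by an average over a cumulative sample, so each realization is used many times. Krklec Jerinkić and Rožnjik [14] combine this approach with a quadratic penalty for (1). They prove that bounded iterates almost surely have an accumulation point that is stationary for $\theta=\|h\|^2$. This point is a Karush-Kuhn-Tucker (KKT) point if the linear independence constraint qualification (LICQ) holds there. Their sample size tends to infinity, which leaves open how large it has to become. We answer this question in the worst case, over all methods.

A *method with sample size $N$* receives the entire maps $H(\cdot,\xi_1),\dots,H(\cdot,\xi_N)$ for an i.i.d. sample and returns a point. It may be randomized, and its computation is unrestricted. This is the global oracle model of Foster et al. [8]. A point is *$\varepsilon$-feasible* if $\|h(x)\|\le\varepsilon$. Let $N^*$ be the least $N$ for which some method returns such a point with probability at least $2/3$ on every problem satisfying Assumptions 1-2. Put

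$$\kappa=\min\Big\{\frac L\varepsilon,\frac{\bar L}\sigma\Big\},\qquad 
\ell_m(\kappa)=\begin{cases}\log\log\kappa,&m=1,\\ m\log\kappa,&m\ge2.\end{cases}$$

We prove that, whenever $\kappa$ and $\sigma/\varepsilon$ exceed an absolute constant,

$$c\,\frac{\sigma^2}{\varepsilon^2}\,\ell_m(\kappa)\ \le\ N^*\ \le\ C\,\frac{\sigma^2}{\varepsilon^2}\,\ell_m(\kappa). \tag{2}$$

Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences.

In our hard problems every sample average approximation (SAA) is feasible. For $n=m\ne2$, the map $h$ is even a diffeomorphism. Thus $\theta$ has no spurious stationary points, and all hypotheses of [14] on the problem hold.

Upper bounds proportional to the dimension are classical for SAA [18], and equality constraints are treated in [15]. The dimension-dependent lower bounds in [7,9] concern SAA itself, on convex problems where other methods avoid the dimension. Bounds for (1) with no explicit dimension dependence are known under a *uniform* constraint qualification: $\tilde O(\varepsilon^{-5})$ in [1] and $O(\varepsilon^{-3})$ in [6]. Our result shows that uniformity cannot be weakened to LICQ at every point.

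The lower bounds in [2,4] for stationary points and in [5,11,17] for fixed points count local evaluations. They do not bound the number of samples when each sample is a fully known function. To our knowledge, (2) is the first minimax bound for stochastic equations whose solvability is guaranteed topologically.

The usual route to such a lower bound is to hide a zero in one of many cells of an otherwise zero-free map. Assumption 2 excludes this, because no zero-free map is available. Instead, we attach the zero to the boundary by a very long tube. A small sample reveals almost all of the tube, but it breaks the tube into pieces whose order cannot be recovered.

Vector fields built around a path go back to Hirsch, Papadimitriou and Vavasis [11], and a Euclidean version based on codes is due to Rubinstein [17]. Revealing information only with probability of order $\varepsilon^2/\sigma^2$ is a device from Arjevani et al. [2]. The upper bound uses standard tools, namely the median of means [12,16] and chaining.

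Section 2 presents an algorithm that attains (2), and Section 3 proves the lower bound. Section 4 combines the two and treats KKT points and VSS methods. Conclusions follow in Section 5.

## 2 The Algorithm

Algorithm 1 uses one sample throughout. All its estimates are computed by Algorithm 2.

**Algorithm 1**

**Step 0** Set $r_j=2^{-j}/(4\kappa)$ and $I=\lceil\log_2(8\kappa)\rceil$. Set $J=0$ if $\kappa=L/\varepsilon$, and $J=\lceil\log_2(\sigma/\varepsilon)\rceil$ otherwise. Set $A=12I$ if $m=1$, and $A=(12\kappa)^m$ otherwise. Put $k_j=(j+1)\lceil8\log A\rceil$ and draw a sample of size $N=\lceil(192\sigma/\varepsilon)^2k_0\rceil$.

**Step 1** If $m\ge2$, fix $r_j$-nets $\mathcal N_j\subset B$ with at most $(3/r_j)^m$ points, $0\le j\le J$.

1. For $x\in\mathcal N_0$, let $\hat h_0(x)$ estimate $h(x)$ using $k_0$ blocks.
2. For $x\in\mathcal N_j$, $j\ge1$, take a nearest $x'\in\mathcal N_{j-1}$. Let $\hat h_j(x)$ be $\hat h_{j-1}(x')$ plus the estimate of $h(x)-h(x')$ using $k_j$ blocks.
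3. Return a minimizer of $\|\hat h_J\|^2$ over $\mathcal N_J$.

**Step 2** If $m=1$, bisect $[-1,1]$, with successive midpoints $x_1,x_2,\dots$

1. For $i\le I$, let $\hat h(x_i)$ estimate $h(x_i)$ using $k_0$ blocks.
2. For $i=I+j$, $j\ge1$, let $\hat h(x_i)$ be $\hat h(x_{i-1})$ plus the estimate of $h(x_i)-h(x_{i-1})$ using $k_j$ blocks.
3. Return $x_i$ if $|\hat h(x_i)|\le\varepsilon/2$ or $i=I+J$. Otherwise keep the left half if $\hat h(x_i)>0$, and the right half if not.

**Algorithm 2**

**Step 0** Input: i.i.d. vectors $Y_1,\dots,Y_N$ and a number of blocks $k\le N$.

**Step 1** Average the vectors within $k$ disjoint blocks of size $\lfloor N/k\rfloor$.

**Step 2** Among the balls that are centered at one of these averages and contain more than half of them, take a smallest one. Return its center.

**Lemma 1** *If $E\|Y_1-EY_1\|^2\le v^2$, then the output of Algorithm 2 is within $12v\sqrt{k/N}$ of $EY_1$ with probability at least $1-e^{-k/4}$.*

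*Proof* Call an average good if it is within $\rho=4v\sqrt{k/N}$ of $EY_1$. By Chebyshev's inequality, each average is good with probability at least $7/8$. By Hoeffding's inequality, more than half are good with probability at least $1-e^{-k/4}$. In that case the selected ball has radius at most $2\rho$ and contains a good average. □

**Theorem 1** *Suppose that Assumptions 1-2 hold, $\sigma\ge\varepsilon$ and $\kappa\ge16$. Then Algorithm 1 uses at most $C(\sigma/\varepsilon)^2\ell_m(\kappa)$ samples and returns an $\varepsilon$-feasible point of $B$ with probability at least $10/11$.*

*Proof* The bound on $N$ and the inequality $k_J\le N$ follow from Step 0. Since $L\le\bar L$, both choices of $J$ give $Lr_J\le\varepsilon/4$.

For $m=1$, consider first the estimates along the deterministic bisection path that follows the true signs of $h$. Then, for every $m$, all estimates are made at deterministic points. At most $A^{j+1}$ of them use $k_j$ blocks. The vectors entering these have variance at most $4^{-j}\sigma^2$, because levels $j\ge1$ occur only when $\bar L=\sigma\kappa$.

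Hence Lemma 1 applies to all estimates at once, except on an event of probability at most $\sum_{j\ge0}A^{-(j+1)}\le1/11$. Outside that event, every accumulated error is at most

$$12\sigma\sqrt{k_0/N}\ \sum_{j\ge0}2^{-j}\sqrt{j+1}\ \le\ \varepsilon/4 .$$

If $m\ge2$, some point of $\mathcal N_J$ is within $r_J$ of a zero of $h$. The output therefore satisfies $\|h\|\le3\varepsilon/4$.

If $m=1$, an estimate with $|\hat h|>\varepsilon/2$ has the correct sign, so the algorithm follows the deterministic path until it stops. At that moment either $|h(x_i)|\le3\varepsilon/4$, or $i=I+J$ and $x_i$ is within $2^{1-I-J}\le r_J$ of a zero. □

## 3 Lower bound analysis

We first work at unit scale. Fix $\Lambda\ge10^4$. Consider a $C^\infty$ map $g_0:\mathbb R^m\to\mathbb R^m$ and a finite set of indices $\omega$. For each $\omega$, let $G$ be a random $C^\infty$ map with finitely many possible values, and put $g_\omega=g_0+E_\omega G$. We call this a *hard family of order $K$* if the following hold with an absolute constant $C_1\ge1$.

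**a)** For $\|x\|\ge1$ we have $G(x)=0$ and $x^Tg_0(x)\ge\|x\|^2/2$.

**b)** Everywhere, $\|D^jG\|\le C_1\Lambda^j$ for $j=0,1,2$, and $\|D^jg_0\|\le C_1\Lambda^j$ for $j=1,2$.

**c)** Let $\omega$ be uniformly distributed and let $M\ge0$. Any rule that sees $M$ independent copies of $G$ returns $x$ with $\|g_\omega(x)\|\le1/16$ with probability at most

$$\tfrac12\,\mathbf 1_{\{m=1\}}+2^{M+1}/K .$$

**Lemma 2** *For $m=1$ there is a hard family of order $K=\lfloor\log_3\Lambda\rfloor$ with $g_\omega'\ge1/2$ everywhere.*

*Proof* Fix a smooth nondecreasing function $S$ equal to $-1$ on $(-\infty,-1/2]$ and to $1$ on $[1/2,\infty)$. For an interval $U$, let $S_U$ be the copy of $S|_{[-1,1]}$ on $U$ obtained by an increasing affine change of variable.

Split $[-1,1]$ into thirds and repeat this with the two outer thirds, down to depth $K$. Write $U^-,U^0,U^+$ for the left, middle and right thirds of $U$. The index $\omega$ assigns to every interval $U$ that is split a sign $\omega_U$, which selects the child $U^{\omega_U}$. Each copy of $G$ uses an independent fair coin at every such $U$.

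At depth $K$, put $G_U=g_U=S_U$. For the other intervals, form the concatenations

$$P_U=(G_{U^-},\,-S_{U^0},\,G_{U^+}),\qquad \bar P_U=(g_{U^-},\,-S_{U^0},\,g_{U^+}).$$

On the selected child, put $G_U=P_U$ and $g_U=\bar P_U$. On the rest of $U$, put

$$g_U=-\omega_U,\qquad G_U=\begin{cases}P_U&\text{on tails},\\ -2\omega_U-\bar P_U&\text{on heads}.\end{cases}$$

By induction, $EG_U=g_U$, $|g_U|\le1$ and $|G_U|\le3$. Both functions are smooth, equal $-1$ near the left end of $U$ and equal $1$ near its right end. Their derivatives of order $j\le 2$ are bounded by $C3^{jK}$.

Set $g_0(x)=S(x)+x/2$ and $G=G_{[-1,1]}-S$, extended by zero. Then a) and b) hold. The selected children form a path to one interval of depth $K$. The function $g_\omega(x)-x/2$ is nondecreasing, and it equals $-1$ to the left of that interval and $1$ to the right. Thus $g_\omega'\ge1/2$, and $|g_\omega|\ge1/2$ outside that interval.

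Call $U$ silent if all $M$ coins at $U$ show tails. The selected path contains no silent interval with probability $(1-2^{-M})^K\le2^M/K$. Otherwise, reverse $\omega_U$ at the first silent interval of the path. This operation is a measure-preserving involution.

The operation changes none of the $M$ observed maps. Indeed, at $U$ all of them equal their concatenations $P_U$, and the terms contributed by heads at ancestors of $U$ involve only unselected subtrees. However, it moves the final interval to the other child of $U$. No output is correct in both situations, which proves c). □

With two or more constraints there is room for a much longer path.

**Lemma 3** *For $m\ge2$ there is a hard family of order $K$ with $\log K\ge(m/16)\log\Lambda$.*

*Proof* Put $r=\Lambda^{-1/2}\le1/100$.

*Strands.* We choose $3r$-separated points $c_0=0,c_1,\dots,c_{K-1}$ in the unit ball of $\mathbb R^{m-1}$. We also choose smooth curves $\gamma_{uv}(t)$, $t\in[0,100]$, in that ball, equal to $c_u$ for $t\le10$ and to $c_v$ for $t\ge90$.

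For $m\ge3$, let $k=\lfloor(m-1)/2\rfloor\ge m/4$. Take a maximal $3r$-separated set $a_0=0,a_1,\dots,a_{K-1}$ in the unit ball of $\mathbb R^k$, so that $K\ge(3r)^{-k}$. Fix a smooth function $\psi$ that vanishes outside $(10,90)$ and equals $\pi/2$ on $[40,60]$. Adding a zero coordinate if necessary, put $c_u=(a_u,0)$ and

$$\gamma_{uv}(t)=\begin{cases}(a_u\cos\psi(t),\ a_v\sin\psi(t)),&t\le50,\\ (a_v\cos\psi(t),\ a_v\sin\psi(t)),&t\ge50.\end{cases}$$

If $u\ne u'$ and $v\ne v'$, then $\|\gamma_{uv}(t)-\gamma_{u'v'}(t)\|\ge3r$ for all $t$.

For $m=2$, let $K=\lfloor1/(6r)\rfloor$ and $c_u=3ru$. Divide $[10,50]$ into $K$ equal slots, numbered from $0$. Within $[10,50]$, the curve $\gamma_{uv}$ moves only during slot $u$, when it goes from $c_u$ to $3r(K+v)$. During $[50,90]$, all curves undergo the same translation by $-3rK$. Among curves with distinct tails $u$ and distinct heads $v$, at any time all but at most one are mutually $3r$-separated.

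In both cases $\log K\ge(m/16)\log\Lambda$, and we can arrange $\|\gamma_{uv}^{(j)}\|\le Cr^{-j}$ for $j=1,2$.

*A solid torus.* Fix a slightly flattened circle $\mathcal C$ of length $100$ in the plane, smooth and parametrized by arc length. Let $\mathbf n$ be its unit normal, and arrange that $\mathcal C(t)=(0,t)$ and $\mathbf n(t)=(1,0)$ for $|t|\le1$. The map

$$\Gamma(y,t)=\big(y_1,\dots,y_{m-2},\ \mathcal C(t)+y_{m-1}\mathbf n(t)\big),\qquad\|y\|<3,\quad t\in\mathbb R/100\mathbb Z,$$

gives coordinates on a solid torus contained in the ball of radius $100$. The first two derivatives of $\Gamma$ and $\Gamma^{-1}$ have absolute bounds, and $\Gamma(y,t)=(y,t)$ for $|t|\le1$.

*The fields.* Let $e$ be the last coordinate vector of $\mathbb R^m$, and let $\iota(v)=v/\|v\|^2$. Fix three smooth functions:

- $\chi:\mathbb R^{m-1}\to[0,1]$ is radial and nonincreasing in the radius, with $\chi(z)=1$ for $\|z\|\le1/2$ and $\chi(z)=0$ for $\|z\|\ge1$;
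- $W:\mathbb R\to\mathbb R$ is odd and nondecreasing, with $W(s)=s$ for $|s|\le1/4$ and $W(s)=1/2$ for $s\ge1$;
- $\tau$ is $100$-periodic, equals $0$ on $[-4,4]$, equals $1$ on $[5,95]$, and is monotone in between.

Put $V(z)=\chi(z)\,\iota(z,1/2)$. In torus coordinates, define

$$F_0=-e+(1-\tau(t))\Big[\chi\Big(\frac yr\Big)\,\iota\Big(\frac yr,W\Big(\frac tr\Big)\Big)+\sum_{u=1}^{K-1}V\Big(\frac{y-c_u}r\Big)\Big],\qquad t\in[-50,50),$$

$$V_{uv}=\tau(t)\,V\Big(\frac{y-\gamma_{uv}(t)}r\Big),\qquad t\in[0,100).$$

Off the torus, set $F_0=-e$ and $V_{uv}=0$. These fields are smooth, except that $F_0$ has a pole at the origin.

The index $\omega$ is a directed path $0=u_0,u_1,\dots,u_{K-1}$ through all $K$ labels, viewed as a set of edges. For $\mathcal E\subseteq\omega$ and $q\in\{1,2\}$, put

$$F^{\mathcal E,q}=q\sum_{a\in\mathcal E}V_a+q^2\sum_{\{a,b\}\subseteq\mathcal E,\ a\ne b}V_aV_b .$$

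The second sum is omitted for $m\ge3$. For $m=2$, the product is complex multiplication, under an isometry $\mathbb R^2\cong\mathbb C$ that takes $-e$ to $1$. At any point, at most one $V_a$ with $a\in\omega$ is nonzero if $m\ge3$, and at most two are nonzero if $m=2$.

Next we send the pole to infinity. Let $\Xi(x)=\Theta(\|x\|)\,\iota(x)$, where $\Theta$ is smooth and nonincreasing, equals $100$ on $[0,1/4]$, equals $r/8$ on $[1/2,\infty)$, and satisfies $|\Theta'|,|\Theta''|\le C$. Then $\Xi$ is a diffeomorphism of $\mathbb R^m\setminus\{0\}$.

Let $\mathcal E$ retain each edge of $\omega$ independently with probability $1/2$, and define

$$g_0=F_0\circ\Xi,\qquad G=F^{\mathcal E,2}\circ\Xi .$$

Then $g_\omega=F_\omega\circ\Xi$, where $F_\omega=F_0+F^{\omega,1}$.

For $0<\|x\|\le1/4$ we have $g_0=-e$ and $G=0$, so both maps extend smoothly to the origin. For $\|x\|\ge1/2$ we have $\|\Xi(x)\|\le r/4$, which gives $G=0$ and $g_0(x)=8x-e$. This proves a).

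In the remaining annulus, the first two derivatives of $\Xi$ have absolute bounds, and every argument of $\iota$ in the fields has norm at least $1/4$. The chain rule gives bounds $Cr^{-2j}$ for derivatives of order $j\le2$. This proves b).

*Location of approximate zeros.* Put $s^*=100(K-1)$. Concatenate the strands of $\omega$ by setting $\gamma(100i+t)=\gamma_{u_iu_{i+1}}(t)$, and extend $\gamma$ by constants outside $[0,s^*]$. Define

$$T(z,s)=\Gamma(\gamma(s)+rz,\ s),\qquad\|z\|<3/2,\quad -7<s<s^*+7 .$$

For $m\ge3$, the separation of the strands makes $T$ an embedding. Let $\nu=1$ on $[0,s^*]$ and $\nu=1-\tau$ on the two remaining end intervals. By construction, $F_\omega=-e$ off the image of $T$, and

$$F_\omega(T(z,s))=-e+\nu(s)\chi(z)\,\iota(z,w),\qquad w=W(s/r). \tag{3}$$

For $m=2$, this description holds for each strand except at crossings. There $F_\omega$ is the product of two expressions (3), both with $\nu=1$.

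The right side of (3) equals $(bz,\,bw-1)$, where $b=\nu\chi/(\|z\|^2+w^2)$. Suppose that its norm is at most $1/4$. Then $3/4\le bw\le5/4$ and $b\|z\|\le1/4$. Hence $w>0$ and $\|z\|\le w/3\le1/6$. It follows that $\chi(z)=1$ and

$$\nu(s)=b(\|z\|^2+w^2)\le\tfrac{10}9\,(bw)\,w\le\tfrac{25}{36}<1 .$$

Together with $w>0$, this forces $s>s^*$. In particular, the products at crossings have modulus greater than $1/16$.

Consequently, $\|g_\omega(x)\|\le1/16$ implies that $\Xi(x)=\Gamma(y,t)$ with $\|y-c_{u_{K-1}}\|\le r/6$. Such a point $x$ determines the last label of $\omega$.

*The last label is hidden.* The map $G$ is a function of $\mathcal E$ alone, so we may give the rule the sets $\mathcal E_1,\dots,\mathcal E_M$. Their likelihood is $2^{-M(K-1)}$ for every path containing their union, and zero for every other path.

The number $Z$ of unobserved edges is binomial with parameters $K-1$ and $2^{-M}$. The observed edges split the labels into $Z+1$ directed paths, some of which may be single labels. Given the observations, the piece starting at $0$ comes first, and the other $Z$ pieces follow in uniformly random order. The last label is therefore guessed with probability at most

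$$E\frac1{\max\{Z,1\}}\le E\frac2{Z+1}\le\frac{2^{M+1}}K .$$

This proves c). □

The maps in Lemma 3 have singular Jacobians on large sets. For $m\ge3$, an arbitrarily small perturbation removes all these singularities.

We use the isotopy extension theorem [10, Chapter 8, Section 1] in the following form. Let $\varphi_\alpha$, $\alpha\in[0,1]$, be a smooth family of embeddings of an open set $U\subset\mathbb R^m$ into $\mathbb R^m$, and let $Q\subset U$ be compact. Then some diffeomorphism $\Psi$ of $\mathbb R^m$, equal to the identity outside a compact set, satisfies $\Psi\circ\varphi_0=\varphi_1$ on $Q$.

**Lemma 4** *Let $m\ge3$ and $\beta>0$. For every $g_\omega$ from Lemma 3 there is a $C^\infty$ diffeomorphism $\tilde g_\omega$ of $\mathbb R^m$ such that $\tilde g_\omega=g_\omega$ for $\|x\|\ge1/2$ and $\|D^j(\tilde g_\omega-g_\omega)\|\le\beta$ for $j=0,1,2$.*

*Proof* Choose a smooth function $\zeta$ that vanishes on $[-r/4,r/4]$ and has positive derivative elsewhere. For $\delta>0$, the function $w_\delta(s)=W(s/r)+\delta\zeta(s)$ has positive derivative everywhere. Hence

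$$\varphi(z,w)=T(z,w_\delta^{-1}(w))$$

embeds a bounded convex open cylinder that contains the origin. Near the origin, $\varphi(v)=rv$. Thus the embeddings $\varphi_\alpha(v)=\varphi(\alpha v)/\alpha$ equal $v\mapsto rv$ for small $\alpha$, and they form a smooth family on $[0,1]$.

Apply isotopy extension with

$$Q=\{\|z\|\le1\}\times w_\delta([-5,s^*+5]),$$

and put $v_\delta=\Psi^{-1}/r$. This is a diffeomorphism of $\mathbb R^m$ that fixes the origin. It agrees with $\varphi^{-1}$ on $\varphi(Q)$ and with $x\mapsto x/r$ outside a compact set.

Define a smooth function $a$ by $a(T(z,s))=\nu(s)\chi(z)$ on the tube and $a=0$ elsewhere. For $\eta\in(0,1)$, let

$$\tilde a=\big(a+\eta(1-a)\big)\circ v_\delta^{-1}.$$

This function takes values in $[\eta,1]$ and equals $\eta$ outside the convex set $Q$. By the monotonicity of $\nu$, $\chi$ and $w_\delta$, it is nonincreasing along rays from the origin. Therefore $R(v)=v/\tilde a(v)$ maps each ray bijectively onto itself, and

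$$\det DR(v)=\tilde a(v)^{-m}\big(1-v^T\nabla\tilde a(v)/\tilde a(v)\big)>0 .$$

So $R$ is a diffeomorphism, and

$$\tilde g_\omega=-e+\iota\circ R\circ v_\delta\circ\Xi$$

is a diffeomorphism from $\mathbb R^m\setminus\{0\}$ onto $\mathbb R^m\setminus\{-e\}$. Near the origin it equals $-e+\eta rx/100$, so it extends to a diffeomorphism of $\mathbb R^m$.

Let $v_0(T(z,s))=(z,W(s/r))$ on the tube. By (3),

$$\tilde g_\omega-g_\omega=\big[a\,(\iota(v_\delta)-\iota(v_0))\big]\circ\Xi+\eta\,\big[(1-a)\,\iota(v_\delta)\big]\circ\Xi .$$

Both terms vanish for $\|x\|\ge1/2$. The first involves only points of $\varphi(Q)$ with $\|v_0\|\ge1/4$, where $v_\delta=v_0+\delta\zeta e$. It therefore tends to zero in $C^2$ as $\delta\to0$. For fixed $\delta$, the second is $\eta$ times a fixed smooth map with compact support. Choosing first $\delta$ and then $\eta$ completes the proof. □

We now introduce the scales $\varepsilon$ and $\sigma$.

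**Theorem 2** *Let $1\le m\le n$, $\sigma\ge C\varepsilon$ and $\kappa\ge C$. There is a finite family of problems satisfying Assumptions 1-2 with the following properties.*

1. *The variable $\xi$ takes finitely many values. Each $H(\cdot,\xi)$ is $C^\infty$ and depends only on the first $m$ variables. On $\{x\in\mathbb R^m:\|x\|\ge1\}$, all these maps coincide and satisfy $x^TH(x,\xi)\ge16\varepsilon\|x\|^2$.*
2. *For $j=1,2$, there holds $\|D^jh\|\le\varepsilon\kappa^j$ and $E\sup_x\|D^jH(x,\xi)\|^2\le\sigma^2\kappa^{2j}$.*
3. *If $m\ne2$, then $h$ restricted to $\mathbb R^m$ is a diffeomorphism. In particular, LICQ holds at every point.*
4. *For every method with sample size $N\le c(\sigma/\varepsilon)^2\ell_m(\kappa)$, there is a problem in the family on which it returns an $\varepsilon$-feasible point with probability at most $0.55$. If $m\ge2$, this probability is also at most $\kappa^{-cm}$.*

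*If the bound in 4 is replaced by $N\le c(\sigma/\varepsilon)\ell_m(\kappa)$, one can additionally require $\|H-h\|\le\sigma$ and $\|D^jH\|\le\sigma\kappa^j$, $j=1,2$, for all $x$ and $\xi$.*

*Proof* Take the hard family of Lemma 2 or Lemma 3 with $\Lambda=\kappa/(96C_1)$. For large $\kappa$ we have $\log K\ge c\,\ell_m(\kappa)$ and $K\ge3600$. Put

$$\alpha=32\varepsilon,\qquad s=\frac{\sigma}{4C_1\alpha}\ge1,\qquad p=s^{-2},\qquad\beta=\frac pK .$$

Take $\tilde g_\omega$ from Lemma 4 if $m\ge3$, and set $\tilde g_\omega=g_\omega$ otherwise. Let $b$ and $b'$ be Bernoulli variables with means $p$ and $\beta$, independent of each other and of $G$. Define

$$H=\alpha\Big(g_0+\frac bp\,G+\frac{b'}\beta\,(\tilde g_\omega-g_\omega)\Big), \tag{4}$$

and let $\xi$ be this map itself. Then $h=\alpha\tilde g_\omega$, which gives 3. Property 1 follows from a).

By b), for $j=0,1,2$ the random variable $\sup_x\|D^j(H-\alpha g_0)\|$ has $L^2$ norm at most

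$$\alpha(C_1s+1)\Lambda^j\le\sigma\Lambda^j/2 .$$

For $j=1,2$ we also have $\|D^j(\alpha g_0)\|\le\sigma\Lambda^j/4$ and $\|D^jh\|\le3C_1\alpha\Lambda^j\le\varepsilon\kappa^j$. These estimates give 2. They also give Assumption 1, since $\varepsilon\kappa\le L$ and $\sigma\kappa\le\bar L$.

Let $\omega$ be uniformly distributed. An $\varepsilon$-feasible point satisfies $\|g_\omega\|\le1/32+\beta\le1/16$. The probability that some $b_i'$ equals $1$ is at most $N\beta$. If none does, the sample can be reconstructed from $b_1,\dots,b_N$ and $M=\sum_ib_i$ copies of $G$. Since $E2^M=(1+p)^N$, property c) bounds the average success probability by

$$\tfrac12\mathbf 1_{\{m=1\}}+\frac{2(1+p)^N}K+\frac{pN}K\ \le\ \tfrac12\mathbf 1_{\{m=1\}}+\frac{3e^{pN}}K .$$

For $pN\le\frac12\log K$, the last term is at most $3/\sqrt K$. Some $\omega$ has success probability no larger than the average, which proves 4.

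For the final assertion, take $p=1/s$. The $L^2$ estimates above then hold for every realization, and the rest of the proof is unchanged. □

## 4 The minimax sample size

We call $x$ an *$\varepsilon$-KKT point* if it is $\varepsilon$-feasible and $\|\nabla f(x)+\nabla^Th(x)\lambda\|\le\varepsilon$ for some $\lambda\in\mathbb R^m$. To treat such points we need one more assumption. It is not a constraint qualification.

**Assumption 3** *The maps $\nabla f$ and $\nabla h$ are $L'$-Lipschitz continuous, and $f\le\inf f+\Delta$ on $B$ for some $\Delta>0$. Moreover, $E\nabla H(x,\xi)=\nabla h(x)$ and $E\|\nabla H(x,\xi)\|^2\le\bar L^2<\infty$ for all $x$.*

Define $N^*_{KKT}$ in the same way as $N^*$, but for $\varepsilon$-KKT points under Assumptions 1-3. We can now state the main result.

**Theorem 3** *Let $1\le m\le n$, $\sigma\ge C\varepsilon$ and $\kappa\ge C$. Then (2) holds. If in addition $\bar L<\infty$ and $L'\ge\varepsilon\kappa^2$, then*

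$$c\,\frac{\sigma^2}{\varepsilon^2}\,\ell_m(\kappa)\ \le\ N^*_{KKT}\ \le\ C\,\frac{\sigma^2}{\varepsilon^2}\,\ell_m(\kappa)+N_0,$$

*where $N_0$ depends only on $\varepsilon,\sigma,L,\bar L,L'$ and $\Delta$.*

*Proof* Theorems 1 and 2 give (2). With $f=0$, the problems of Theorem 2 satisfy Assumption 3, which gives the lower bound for $N^*_{KKT}$.

For the upper bound, run Algorithm 1 with tolerance $\varepsilon/2$, and suppose that it succeeds and returns $x_0$. Consider the quadratic penalty function

$$\phi=f+\mu\|h\|^2,\qquad\mu=2\Delta/\varepsilon^2 .$$

We have $\phi(x_0)-\inf f\le3\Delta/2$, so every point with $\phi\le\phi(x_0)$ is $\varepsilon$-feasible. On the unit ball around any such point, $\nabla\phi$ has Lipschitz constant

$$L_\phi=L'+2\mu\big(L^2+(\varepsilon+L)L'\big).$$

At such a point, for independent $\xi$ and $\xi'$, the vector

$$\nabla f(x)+2\mu\nabla^TH(x,\xi)\,H(x,\xi')$$

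is an unbiased estimator of $\nabla\phi(x)$ with variance at most $4\mu^2\bar L^2(\sigma^2+\varepsilon^2)$.

At each iteration, average a fresh batch of these vectors to obtain $\hat g$. Stop if $\|\hat g\|\le3\varepsilon/4$. Otherwise move a distance $d=\min\{1,\varepsilon/(2L_\phi)\}$ in the direction $-\hat g$.

As long as the estimation errors are at most $\varepsilon/4$, each step decreases $\phi$ by at least $d\varepsilon/2-L_\phi d^2/2\ge d\varepsilon/4$. The procedure then stops at an $\varepsilon$-KKT point within $1+6\Delta/(d\varepsilon)$ iterations, and we cap it at that number. By Chebyshev's inequality and a union bound, a batch size independent of $m$ and $n$ keeps all errors below $\varepsilon/4$ with probability at least $9/10$. Since $10/11-1/10>2/3$, the proof is complete. □

*Remark 1* The lower bound also applies to adaptive sample sizes. Suppose that a method succeeds with probability $2/3$ and draws at most $\bar N$ samples in expectation on every problem. Stopping it after $10\bar N$ samples leaves a success probability of at least $2/3-1/10>0.55$. Hence $\bar N\ge c(\sigma/\varepsilon)^2\ell_m(\kappa)$.

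*Remark 2* Take $n=m\ne2$ and $f=0$ in Theorem 2, and run the method of [14]. Its assumptions on the problem hold, because $H$ is smooth and $\xi$ takes finitely many values.

Its iterates are also bounded. Each step does not increase the norm of the current sample average. All sample averages are uniformly bounded on $B$, and they coincide with one coercive map outside $B$.

Theorem 3 of [14] therefore shows that the unique solution is almost surely an accumulation point. Nevertheless, no sample size rule can reach accuracy $\varepsilon$ reliably on this family with fewer than $c(\sigma/\varepsilon)^2\ell_m(\kappa)$ samples. There is no conflict with [1,6], because the family has no useful uniform lower bound on the singular values of $\nabla h$.

## 5 Conclusions

For Lipschitz constraints with bounded variance and a Brouwer boundary condition, we have determined the sample size needed for approximate feasibility up to absolute constants, provided that $\kappa$ and $\sigma/\varepsilon$ are large enough. It grows linearly with the number of constraints and does not depend on the number of variables. Its dependence on $\kappa$ jumps from $\log\log\kappa$ to $\log\kappa$ when a second constraint is added.

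Sample reuse, adaptive scheduling and unlimited computation do not lower this cost. For $m\ne2$, neither does LICQ at every point. Algorithm 1 is optimal in sample size only, since its number of evaluations is exponential in $m$.

Two questions remain open. For uniformly bounded noise, our bounds agree in their dependence on $m$ and $\kappa$ but differ by a factor $\sigma/\varepsilon$. For $m=2$ the strands cross, and we do not know whether the factor $\log\kappa$ is still necessary when $h$ is a diffeomorphism.
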